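\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Selfish Rate Adaptation in Wireless LANs with Finitely Many Users: a Sharp Contention Window Threshold for a Unique Pure Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an IEEE 802.11 wireless local area network (WLAN), the data rate of one user affects the back-off process of every user. Chen and Vasilakos modeled this interaction as a rate adaptation game and obtained a unique equilibrium under a non-atomic approximation, which neglects the influence of a single user on the network. In this paper, we remove that approximation. We keep their model of saturated users with decoupled back-off, equal frame durations and convex increasing packet error rates. We prove that if every minimum contention window is at least $5$, the game has exactly one pure Nash equilibrium, for any number of heterogeneous users and any number of back-off stages. The threshold is sharp: with all windows equal to $4$, some networks have no pure equilibrium and others have a continuum of them. For windows of at least $5$, we also characterize the equilibria of the joint medium access and rate adaptation game under Tit-For-Tat without the non-atomic approximation.
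\end{abstract}

\section{Introduction}

\subsection{General Context}

An 802.11 station doubles its contention window (CW) after a lost packet, whether the loss comes from a collision or from a channel error. A selfish user can therefore obtain more transmission opportunities by choosing a lower and safer data rate. The other users then collide more often and back off, which benefits the first user again. This feedback is significant in a cell with few stations. We ask whether selfish rate adaptation has a well-defined outcome when the feedback is taken into account.

\subsection{Related Work}

Two lines of work are relevant.

\textit{Fixed point analysis of back-off:} Bianchi \cite{B} described a saturated WLAN by a fixed point equation. Ramaiyan, Kumar and Altman \cite{RKA} gave conditions under which its heterogeneous version has a unique solution. These results concern the network state for given user parameters.

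\textit{Rate adaptation games:} Tan and Guttag \cite{TG} and Chaporkar, Proutiere and Radunovi\'c \cite{CPR} showed that selfish rate selection can lead to inefficient equilibria. The closest work is that of Chen and Vasilakos \cite{CV}, whose model we use. They show that the stationary state is unique when all windows exceed $3$. Their Theorems 2 and 3 give existence and uniqueness of the equilibrium of the rate game for heterogeneous users, and their analysis of the joint game is built on this. Both theorems are derived under the non-atomic approximation. We know of no earlier uniqueness theorem for this game without it.

\subsection{Paper Overview and Contributions}

We study the game of \cite{CV} with the entire stationary state recomputed after each deviation. Within the model of Section~\ref{sec:model}, we prove the following.
\begin{itemize}
\item If all windows are at least $5$, the rate game has a unique pure equilibrium (Theorem~\ref{th:main}). The duration of idle slots, neglected in \cite{CV}, may be included.
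\item If all windows equal $4$, both existence and uniqueness can fail, although the stationary state is still unique (Theorem~\ref{th:sharp}). The examples use many users and many back-off stages.
\item The description of the equilibria of the joint game in \cite{CV} holds for finitely many users when windows are restricted to be at least $5$ (Theorem~\ref{th:global}).
\end{itemize}

The main step is to show that a Jacobian attached to the game is a P-matrix, after which a classical theorem \cite{GN,MR} applies. Our use of shares is inspired by the share functions of contest theory \cite{CH}. The required estimate on exponential back-off uses the standard method of comparing moments by counting sign changes, as in \cite{ENT}.

\section{System Model and Game Formulation}
\label{sec:model}

There are $n\ge2$ saturated users and a maximum back-off stage $m\ge0$. User $i$ has a minimum CW $W_i\ge4$ and chooses a rate $R_i\in[R_{min,i},R_{max,i}]$, where $0<R_{min,i}<R_{max,i}$. Its packet error rate is $e_i(R_i)$.

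\begin{assumption}\label{as}
On its rate interval, $e_i$ is convex and continuously differentiable, with $0\le e_i<1$ and $e_i'>0$.
\end{assumption}

The error rates of \cite[Lemma 1]{CV} satisfy this assumption. Let $\tau_i$ be the transmission probability of user $i$ and $q_i$ the probability that its transmission fails. Put
\[
s_i=1-e_i(R_i),\quad u_i=1-q_i,\quad \rho_i=1-\tau_i,\quad x_i=\tau_i/\rho_i,\quad P=\prod_j\rho_j,\quad P_{-i}=P/\rho_i .
\]
Under the decoupling assumption of \cite{B,CV}, the stationary state solves
\begin{equation}\label{eq:state}
\tau_i=\frac{2}{W_iD(q_i)+1},\qquad u_i\rho_i=s_iP,\qquad\text{where } D(q)=1+q\sum_{l=0}^{m-1}(2q)^l .
\end{equation}
The solution exists and is unique \cite[Theorem 1]{CV}; we recall why after Lemma~\ref{le:upper}.

As in \cite{CV}, all busy slots have the same duration. Let $a\in[0,1]$ be the duration of an idle slot divided by that of a busy slot. The throughput of user $i$ is
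\begin{equation}\label{eq:S}
S_i=R_is_ix_i\gamma P,\qquad \gamma=\frac1{1-(1-a)P}.
\end{equation}
The utility in \cite{CV} is the case $a=0$.

\begin{definition}
In the rate adaptation game $G_R(\mathbf W)$, user $i$ chooses $R_i$ and receives $S_i$, evaluated at the solution of \eqref{eq:state} for the chosen rate profile. An equilibrium always means a pure Nash equilibrium.
\end{definition}

\section{Analysis of the Back-off Process}

\subsection{Elasticities and the Stationary State}

In this section $m\ge1$. We consider one user with $0<q<1$ and omit its index. Let $H=WD-1$, so that $x=2/H$, and define
\[
g=\frac{H}{uH'},\qquad \chi=\frac{HH''}{H'^2},\qquad c=g-\tau,\qquad \kappa=\frac\tau g,\qquad b=\frac\tau c .
\]
Lemma~\ref{le:upper} shows that $c>0$. Note that $1+b=1/(1-\kappa)$. Differentiating $\log u$, $\log(u\rho)$, $\log\tau$ and $\log g$ with respect to $\log x$ gives $g$, $c$, $\rho$ and $\chi-1-g$, respectively. Hence
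\begin{equation}\label{eq:db}
\delta\triangleq-\frac{d\log c}{d\log x}=g+\tau+\frac{1+\kappa-\chi}{1-\kappa},\qquad
\beta\triangleq\frac{d\log b}{d\log x}=\rho+\delta=g+\frac{2-\chi}{1-\kappa}.
\end{equation}

\begin{lemma}\label{le:upper}
If $W\ge4$, then $\kappa+\tau\le4/W$, $c>0$ and $\beta\ge-c(1+b)^2$.
\end{lemma}

\begin{proof}
Let $K=D/u=\sum_{j\ge0}w_jq^j$, where $w_j=2^{\min(j,m)}$. The coefficient of $q^{N-2}$ in $2K'^2-KK''$ is
\[
\sum_{i+j=N}w_iw_j\left[3ij-\binom N2\right].
\]
The brackets sum to zero, and for fixed $N$ the product $w_iw_j$ is a nondecreasing function of $ij$. By Chebyshev's sum inequality, $KK''\le2K'^2$.

Thus $1/K$ is convex. Its slope at $0$ is $-2$, so $K'\le2K^2$, that is, $uD'\le2D^2-D$. Therefore
\[
\kappa+\tau=\frac{2WuD'+2(WD-1)}{W^2D^2-1}\le\frac{4WD^2-2}{W^2D^2-1}\le\frac4W .
\]
In particular $\kappa<1$ and $c>0$. The inequality $KK''\le2K'^2$ also reads $DD''\le2D'^2+2DD'/u$. It gives $\chi\le2H/(WD)+2g\le2-\tau+2g$. By \eqref{eq:db}, $\beta\ge-g(1+b)=-c(1+b)^2$.
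\end{proof}

A solution of \eqref{eq:state} exists by Brouwer's theorem. Since $c_i>0$, the equation $u_i\rho_i=s_iP$ makes every $\tau_i$ increasing in $P$, so $P=\prod_j\rho_j$ has only one solution.

For $W\ge5$ we have $1+b\le1/(\tau+1/5)$, and consequently
\begin{equation}\label{eq:five}
\tau\le\tfrac13,\qquad b\le4,\qquad \tau(1+b)\le\tfrac58,\qquad \tau(1+b)^2\le\tfrac54 .
\end{equation}
If in addition $\beta<0$, then
\begin{equation}\label{eq:neg}
\kappa|\beta|\le\tfrac58,\qquad b|\beta|\le\tfrac54\le2\rho .
\end{equation}

\subsection{A Curvature Bound}

We next bound $\delta$ from above, uniformly in $m\ge2$. Put $v=2q$, $\iota=1/m$ and $\Phi(v)=\sum_{l=0}^mv^l$.

\begin{lemma}\label{le:moment}
For $m\ge2$ and $v>0$,
\[
\frac{\Phi\Phi''}{\Phi'^2}\ge\max\left\{1-\iota,\ \frac34(1-\iota)+(1-\iota^2)\frac{\Phi'}{\Phi^2}\right\}.
\]
\end{lemma}

\begin{proof}
Differentiate $\Phi=(m+1)\int_0^1(1-t+tv)^m\,dt$ and substitute $y=t/(1-t+tv)$. This gives $\Phi'=m\Phi\mu_1$ and $\Phi''=m(m-1)\Phi\mu_2$, where $\mu_1,\mu_2$ are the first two moments of the probability density
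\[
f(y)=\frac{m+1}{\Phi}\,\bigl(1+(1-v)y\bigr)^{-m-2},\qquad 0\le y\le1/v .
\]
The first bound is $\mu_2\ge\mu_1^2$. The second is the scale-invariant inequality
\begin{equation}\label{eq:mom}
\mu_2/\mu_1^2\ge\tfrac34+f(0)\mu_1 .
\end{equation}

Let $m=2$ and $w=1+2v$. Then $\mu_2/\mu_1^2=1+3/w^2$, which takes every value in $(1,4)$, and $f(0)\mu_1=24w/(w^2+3)^2$. So \eqref{eq:mom} follows from
\[
(w^2+12)(w^2+3)^2-96w^3=(w^3-10)^2+w^2(18w^2-76w+81)+8>0 .
\]

Now let $m>2$. Since $\Phi'\le\Phi^2$, we have $f(0)\mu_1\le3/2$, and we may assume $\mu_2/\mu_1^2<4$. Some rescaled density $\tilde f$ from the case $m=2$, with support $[0,T]$, then has the same moments $\mu_1,\mu_2$. It suffices to prove $f(0)\le\tilde f(0)$.

Suppose not. The function $f^{-1/4}$, taken as $+\infty$ outside the support of $f$, is convex, and $\tilde f^{-1/4}$ is affine on $[0,T]$. So the part of $[0,T]$ where $f>\tilde f$ is an interval with endpoints $0$ and some $y_1>0$. Hence $(f-\tilde f)(y-y_1)(y-T)$ is nonnegative on $[0,\infty)$ and positive near $0$. Its integral is zero because the moments agree, a contradiction.
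\end{proof}

\begin{lemma}\label{le:curv}
If $m\ge2$ and $W\ge5$, then $\delta\le\frac14+3c$ and $\delta\le\kappa\beta+2g$.
\end{lemma}

\begin{proof}
Let $t=1+(1-2/W)/\Phi\ge1+3/(5\Phi)$. Then $H=Wt\Phi/2$, and
\[
\chi=t\,\frac{\Phi\Phi''}{\Phi'^2},\qquad g=\frac{t\Phi}{(2-v)\Phi'},\qquad \tau\le\frac4{5\Phi+7}.
\]
We first bound $\epsilon\triangleq\iota/g$ in three cases.
\begin{itemize}
\item \textit{Case 1: $m=2$.} Here $7(\Phi+0.6)-5(2-v)\Phi'=1.2-8v+17v^2>0$. So $g\ge5/7$ and $\epsilon\le0.7$.
\item \textit{Case 2: $m\ge3$, $v\le1$.} We have $(2-v)\Phi'=\sum_{l<m}(l+2)v^l-mv^m$. For $j<m$, the coefficients of degree at most $j$ in $\frac56m(\Phi+0.6)-(2-v)\Phi'$ sum to $\frac56m(j+1.6)-\frac12(j+1)(j+4)$. This is concave in $j$ and nonnegative at $j=0$ and $j=m-1$. The coefficient of $v^m$ is positive. By Abel summation the polynomial is nonnegative on $[0,1]$, so $\epsilon\le5/6$.
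\item \textit{Case 3: $m\ge3$, $v\ge1$.} Here $\epsilon\le v\Phi'/(m\Phi)=1-\sum_l(m-l)v^l/(m\Phi)\le1-m/(2\Phi)$. Since $\kappa=m\epsilon\tau\le4m/(5\Phi)$, we get $\epsilon\le1-\frac58\kappa$.
\end{itemize}
In all cases $\epsilon\le1$ and $\iota\epsilon\le0.35$. Thus $\chi\ge1-\iota\ge1-g$, and \eqref{eq:db} gives $\kappa\beta-\delta=\chi-1-g\ge-2g$. This is the second claim.

For the first claim, note that $t\ge1+\frac34\tau$ and
\[
t^2\ge1+\frac6{5\Phi}+\frac9{25\Phi^2}\ge\frac{5(\Phi+1)}{5\Phi-1}\ge\frac54\cdot\frac{(\Phi+1)\tau}{1-2\tau}.
\]
Since $(2-v)\Phi\le\Phi+1$, it follows that
\[
\frac{t\Phi'}{\Phi^2}=\frac{t^2\kappa}{(2-v)\Phi\tau}\ge\frac{5\kappa}{4(1-2\tau)} .
\]
Lemma~\ref{le:moment} now yields
\[
\chi\ge\frac34\Bigl(1+\frac34\tau\Bigr)(1-\iota)+\frac54\kappa\,\frac{1-\iota^2}{1-2\tau}.
\]
By \eqref{eq:db}, the claim is equivalent to $\chi\ge\frac34+\frac54\kappa-g(2-6\kappa+4\kappa^2)$. Subtracting and dividing by $g$, we see that it is enough to prove
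\begin{equation}\label{eq:quad}
2-6\kappa+4\kappa^2-\frac34\epsilon+\frac9{16}(1-\iota)\kappa+\frac54\kappa\,\frac{2\kappa-\iota\epsilon}{1-2\tau}\ge0 .
\end{equation}
If $2\kappa<\iota\epsilon$, then $2-6\kappa\ge0.95$ and the last term is at least $-\frac{15}{32}(0.35)^2>-0.06$, so \eqref{eq:quad} holds. Otherwise we may drop the denominator $1-2\tau$. In Cases 1, 2 and 3, the left side is then at least
\[
6.5\kappa^2-6.16\kappa+1.475,\qquad 6.5\kappa^2-5.975\kappa+1.375,\qquad 6.5\kappa^2-5.58\kappa+1.25,
\]
respectively. All three quadratics have negative discriminant.
\end{proof}

\section{Equilibrium Analysis of the Rate Adaptation Game}

Until Theorem~\ref{th:main} we assume $m\ge1$. We write $y^+=\max(y,0)$.

\subsection{Marginal Utility}

Let $\sigma_i=\log s_i$. We describe an infinitesimal variation of the state by $z_i=d\log x_i$. By \eqref{eq:state},
\begin{equation}\label{eq:ds}
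d\sigma_i=c_iz_i+\eta,\qquad \eta\triangleq-d\log P=\sum_j\tau_jz_j .
\end{equation}
This linear map is invertible, so the state is a smooth function of $\sigma$. Also $d\log\gamma=-(\gamma-1)\eta$. Define
\[
\lambda=\frac1{1+\sum_jb_j},\qquad \pi_i=\lambda b_i,\qquad \theta_i=\lambda\gamma\tau_i,\qquad \psi_i=\pi_i+\theta_i,\qquad \omega_i=1-\psi_i,\qquad \nu_i=1-\gamma\tau_i .
\]
We call $\psi_i$ the \emph{share} of user $i$. It measures the influence that the non-atomic approximation neglects. We have
\begin{equation}\label{eq:omega}
\nu_i=\gamma\rho_i\bigl(1-(1-a)P_{-i}\bigr)>0,\qquad \omega_i=\lambda\nu_i+\sum_{j\ne i}\pi_j>0 .
\end{equation}
Finally, put
\[
M_i=\frac{\omega_i}{c_i},\qquad J_i=s_i\,\frac{2+M_i}{1+M_i},\qquad I_i=s_i+R_ie_i'(R_i).
\]
As a function of $\sigma$, $J_i$ does not depend on the error rate functions. By convexity of $e_i$, $I_i$ is nondecreasing in $R_i$.

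\begin{lemma}\label{le:foc}
It holds that
\[
\frac{\partial\log S_i}{\partial R_i}=\frac1{R_i}-(1+M_i)\frac{e_i'}{s_i}=\frac{1+M_i}{R_is_i}\,(J_i-I_i).
\]
\end{lemma}

\begin{proof}
If $d\sigma_i=1$ and $d\sigma_j=0$ for $j\ne i$, then \eqref{eq:ds} gives $\eta=\pi_i$ and $z_i=(1-\pi_i)/c_i$. Hence $d\log(x_i\gamma P)=z_i-\gamma\eta=M_i$. Now use \eqref{eq:S}.
\end{proof}

For a general variation, let $\ell=-d\log\lambda=\sum_j\pi_j\beta_jz_j$. Then
\begin{equation}\label{eq:dpsi}
d\psi_i=\pi_i\beta_iz_i+\theta_i\bigl(\rho_iz_i-(\gamma-1)\eta\bigr)-\psi_i\ell .
\end{equation}
Put $L_i=(\omega_i+c_i)(\omega_i+2c_i)$, and note that $L_i\ge(3+2\sqrt2)c_i\omega_i\ge5.8c_i\omega_i$. Differentiating $J_i$ gives
\begin{equation}\label{eq:F}
F_i\triangleq\frac{L_i}{c_i}\,d\log J_i=\frac{L_i}{c_i}\,d\sigma_i+d\psi_i-\omega_i\delta_iz_i .
\end{equation}

\subsection{Properties of the Shares}

The shares may sum to more than $1$. We therefore also use the reduced quantities
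\[
\hat\theta_j=\lambda(\gamma-1)x_j,\qquad \hat\psi_j=\pi_j+\hat\theta_j,\qquad \Theta_j=\psi_j-\hat\psi_j=\lambda x_j\nu_j .
\]

\begin{lemma}\label{le:share}
If all windows are at least $5$, then for every $i$ and every $k\ne i$:
\begin{enumerate}
\item[(a)] $(\gamma-1)\sum_{j\ne i}x_j\le\nu_i$, $\ (\gamma-1)\sum_jx_j\le1$ and $(\gamma-1)\sum_j\tau_j\le\rho_i$;
\item[(b)] $\psi_i\le\lambda(1+b_i)\le5\lambda$ and $\kappa_i\psi_i\le\pi_i\le\kappa_i$;
\item[(c)] $\rho_i\theta_k\le\lambda\nu_i$ and $\rho_i\psi_k\le\omega_i$;
\item[(d)] $\Theta_i\le c_i\pi_i$, $\ (\gamma-1)\Theta_i\le\omega_i$ and $\sum_{j\ne i}\psi_j/(1+c_j)\le\sum_{j\ne i}\hat\psi_j\le\omega_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\gamma-1=\gamma(1-a)P$, $\sum_jx_j\le1/P-1$ and $\sum_{j\ne i}x_j\le1/P_{-i}-1$. With \eqref{eq:omega} and the identity $\nu_i+(\gamma-1)\tau_i=\rho_i$, these give (a). Part (b) follows from $\gamma\tau_i\le1$ and $\lambda(1+b_i)\le1$. Part (c) follows from \eqref{eq:omega}, which gives $\nu_i\ge\gamma\rho_i\tau_k$. Since $\nu_i\le\rho_i$, we have $\Theta_i\le\lambda\tau_i=c_i\pi_i$. The rest of (d) follows from this, (a) and \eqref{eq:omega}.
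\end{proof}

Define
\[
A_i=L_i-\omega_i\delta_i,\qquad \Delta_i=A_i+\pi_i\beta_i+\theta_i\rho_i .
\]
We call user $i$ \emph{regular} if $\delta_i\ge0$ or $\pi_i\le\omega_i$.

\begin{lemma}\label{le:user}
Let $m\ge2$ and let all windows be at least $5$. Every user, whose index we omit, has the following properties.
\begin{enumerate}
\item[(a)] $A\ge\omega(\omega-\frac14)$. If $E\triangleq-A/\omega\ge0$, then $E+\omega\le\frac14$, $\tau\le\frac16$ and $A+\pi\beta\ge\psi E+\frac34\omega$.
\item[(b)] If the user is regular, then $A+\pi\beta>0$ and $\Delta\ge(1+c)/3$.
\item[(c)] If $\delta\ge0$ and $\psi\le\frac35$, then $r\triangleq(A-c\psi\delta)/\beta>(\frac25-\psi)^+$.
\end{enumerate}
These properties remain true if a negative $\delta$ is replaced by $0$, and $\beta$ by $\rho$.
\end{lemma}

\begin{proof}
About $\delta$ and $\beta$ we use only $\beta=\rho+\delta$ and the bounds of Lemma~\ref{le:curv}, all of which survive the replacement.

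(a) We have $E+\omega=\delta-3c-2c^2/\omega\le\frac14-2c^2/\omega$, which gives the first two inequalities. Let $E\ge0$. Then $2c^2\le\omega(\frac14-\omega)\le\frac1{64}$, so $c<0.09$. If $\tau>\frac16$, then $b\le\frac{19}{11}$ by Lemma~\ref{le:upper}, and $\tau=bc<\frac16$. Thus $\tau\le\frac16$.

Next, $E+\omega\le\kappa\beta$. For $\kappa\le\frac13$ this follows from $3c\ge2g$ and Lemma~\ref{le:curv}. For $\kappa\ge\frac13$ it follows from $\kappa\beta\ge\rho/3>\frac14$, as $\delta>0$. Since $\pi\ge\kappa\psi$ and $\psi-E\ge\frac34$, we get
\[
A+\pi\beta\ge-\omega E+\psi(E+\omega)\ge\psi E+\tfrac34\omega .
\]

(b) We have $A+\pi\beta=L+\pi\rho-(\omega-\pi)\delta$. This is positive if $\delta\le0$, by regularity. If $\delta>0$, it is positive because either $A>0$ or (a) applies. Regularity also gives $(\omega-\pi)\delta\le\omega\delta^+$, so
\[
\Delta\ge\omega(\omega-\tfrac14)+2c^2+\tfrac23\psi\ge0.45+2c^2\ge(1+c)/3 .
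\]

(c) By Lemma~\ref{le:curv}, $\beta\le\frac54+3c$ and
\[
A-c\psi\delta\ge N\triangleq\omega(\omega-\tfrac14)-\tfrac14\psi c+(2-3\psi)c^2\ge0.06-0.15c+0.2c^2>0 .
\]
If $\psi\le\frac25$, then
\begin{align*}
N-(\tfrac25-\psi)(\tfrac54+3c)&=\tfrac3{16}+(\psi-\tfrac14)^2-(1.2-2.75\psi)c+(2-3\psi)c^2\\
&\ge\tfrac3{16}+(2-3\psi)(c^2-0.6c)\ge\tfrac3{16}-0.18>0 .\qedhere
\end{align*}
\end{proof}

\subsection{Existence and Uniqueness}

The next lemma states that the Jacobian of $\sigma\mapsto(\log J_i)_i$ is a P-matrix.

\begin{lemma}\label{le:P}
Let all windows be at least $5$. At every $\sigma\in(-\infty,0]^n$ and for every nonzero variation, some user $i$ has $F_i\,d\sigma_i>0$.
\end{lemma}

\begin{proof}
Suppose that $z\ne0$ and $F_i\,d\sigma_i\le0$ for all $i$. Changing the sign of $z$ if necessary, assume $\eta\ge0$. Then $U=\{i:z_i>0\}$ is nonempty. Each $i\in U$ has $d\sigma_i>0$, so $F_i\le0$. By \eqref{eq:dpsi} and \eqref{eq:F},
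\begin{equation}\label{eq:U}
\Delta_iz_i+5.8\,\omega_i\eta\le\psi_i\ell+\theta_i(\gamma-1)\eta\qquad(i\in U).
\end{equation}
We treat $m\ge2$ in Steps 1--5 and $m=1$ in Step 6.

\smallskip
\textit{Step 1: basic inequalities.} Label the users so that $z_1=\max_jz_j$. By Lemma~\ref{le:share}(a), $(\gamma-1)\eta\le\rho_1z_1$. Hence
\begin{equation}\label{eq:top}
(A_1+\pi_1\beta_1)z_1+5.8\,\omega_1\eta\le\psi_1\ell .
\end{equation}

Let $Y=\sum_{k\notin U}\tau_k|z_k|=\sum_{i\in U}\tau_iz_i-\eta$. If all users in $U$ are regular, then
\begin{equation}\label{eq:Y}
Y\le3\sum_{i\in U}\frac{\tau_i}{1+c_i}\,(\psi_i\ell-5.8\,\omega_i\eta)^+ .
\end{equation}
To see this, multiply \eqref{eq:U} by $\tau_i/\Delta_i$, sum over $U$ and use Lemma~\ref{le:user}(b). Since $\Delta_i\ge\theta_i\rho_i$, the last terms of \eqref{eq:U} contribute at most $(\gamma-1)\eta\sum_ix_i\le\eta$.

Write $\xi_k=\beta_kz_k$. Consider $k\notin U$ with $\xi_k>0$, so that $\beta_k<0$. Lemma~\ref{le:upper} gives $\xi_k\le(1+b_k)^2c_k|z_k|$, and therefore
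\begin{equation}\label{eq:xY}
b_k\xi_k\le(1+b_k)^2Y .
\end{equation}
Moreover,
\begin{align}
\xi_k&\le(1+b_k)^2\eta&&\text{if }d\sigma_k\ge0,\label{eq:N1}\\
(\omega_k-\pi_k/2)\,\xi_k&<-\psi_k\ell&&\text{if }d\sigma_k<0.\label{eq:N2}
\end{align}
Indeed, in the first case $c_k|z_k|\le\eta$. In the second case $F_k\ge0$, so $d\psi_k>\omega_k\delta_kz_k$. By \eqref{eq:dpsi}, this implies
\[
(\omega_k-\pi_k)\xi_k+(1-\pi_k)\rho_k|z_k|<-\psi_k\ell .
\]
By \eqref{eq:neg} and $1-\pi_k\ge\lambda$, the second term is at least $\pi_k\xi_k/2$.

\smallskip
\textit{Step 2: $\ell>0$.} Suppose $\ell\le0$. By \eqref{eq:top},
\[
A_1+\pi_1\beta_1=L_1+\omega_1\rho_1+(\pi_1-\omega_1)\beta_1\le0 .
\]
So user $1$ is not regular. Hence $\pi_1>\omega_1$, and then $\beta_1<0$. As $\tau_1\le4c_1$, we have $L_1+\omega_1\rho_1\ge\omega_1$, and so $\omega_1(1+|\beta_1|)\le\pi_1|\beta_1|$. By \eqref{eq:neg},
\[
\omega_1\le\frac{b_1|\beta_1|}{(1+b_1)(1+|\beta_1|)}\le\frac{\sqrt{b_1|\beta_1|}}4<\frac27 .
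\]
Thus every $j\ne1$ satisfies
\[
\pi_j\le\tfrac27,\qquad \psi_j\le\tfrac37,\qquad b_j\le\omega_1/\lambda\le b_1|\beta_1|\le\tfrac54 .
\]

Let $j\ne1$ maximize $\xi_j$, and put $\Pi=\sum_{k\ne1}\pi_k\le\omega_1$. Subtract $\psi_1\pi_1\xi_1$ from both sides of \eqref{eq:top}. The coefficient of $z_1$ becomes $L_1+\omega_1\rho_1+\omega_1(1-\pi_1)|\beta_1|\ge\omega_1$, so
\begin{equation}\label{eq:two}
\omega_1(z_1+5.8\eta)\le\psi_1(\ell-\pi_1\xi_1)\le\psi_1\Pi\,\xi_j .
\end{equation}
It follows that $\xi_j\ge z_1+5.8\eta$ and $-\ell\le\pi_1|\beta_1|z_1\le\frac58\xi_j$.

If $j\notin U$, then \eqref{eq:N1} gives $\xi_j\le(9/4)^2\eta$, or \eqref{eq:N2} gives $\frac37\xi_j<\frac37\cdot\frac58\xi_j$. Both are impossible.

If $j\in U$, then $j$ is regular, so $\beta_j\le3(1+c_j)\le9\Delta_j$. By \eqref{eq:U}, $\Delta_jz_j\le\theta_jz_1$. Lemma~\ref{le:share}(c) gives $\theta_j\le\frac32(\omega_1-\Pi)$. With \eqref{eq:two}, we obtain the contradiction
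\[
\xi_j\le9\theta_jz_1\le\frac{27}2\,\frac{(\omega_1-\Pi)\Pi\psi_1}{\omega_1}\,\xi_j\le\frac{27}8\,\omega_1\psi_1\xi_j\le\frac{27}{32}\,\xi_j .
\]

\smallskip
\textit{Step 3: two reductions.} We first exclude the case \eqref{eq:N2}. Since $\ell>0$, it would imply $\pi_k>2\omega_k$. Each $i\in U$ would then be regular, because $\pi_i\le\omega_k<\pi_k\le\omega_i$. By \eqref{eq:Y} and Lemma~\ref{le:share}(d), $Y\le\omega_k\ell$. By \eqref{eq:xY}, $\pi_k\xi_k\le5Y\le5\omega_k\ell$. Multiplying \eqref{eq:N2} by $\pi_k$ would now give
\[
\pi_k^2<5\omega_k(\pi_k/2-\omega_k)\le\tfrac5{16}\pi_k^2,
\]
which is false. Hence $\xi_k\le(1+b_k)^2\eta$ for all $k\notin U$.

Second, for each $i\in U$ with $\delta_i<0$, replace $\delta_i$ by $0$ and $\beta_i$ by $\rho_i$, and recompute $A_i$, $\Delta_i$, $\xi_i$ and $\ell=\sum_j\pi_j\xi_j$. Raising $\beta_i$ and $\delta_i$ by $t$ changes the left side minus the right side of the $i$th inequality \eqref{eq:U} by $-t\omega_i(1-\pi_i)z_i\le0$. It also increases $\ell$, which only helps the other inequalities. So \eqref{eq:U} and $\ell>0$ remain true, as do \eqref{eq:xY} and the bound just proved. These are the only facts about the variation used below. We may therefore assume $\delta_i\ge0$ on $U$, and both \eqref{eq:top} and \eqref{eq:Y} hold.

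\smallskip
\textit{Step 4: users outside $U$.} We claim that
\begin{equation}\label{eq:out}
\xi_k^+<5.8\eta+\min\{1,\tfrac35b_k\}\,\ell\qquad(k\notin U).
\end{equation}
We may assume $\xi_k>5.8\eta$. By Step 3, $\eta>0$ and $b_k>1.4$. Put $V=\ell+5.8\eta$. Then
\[
(\psi_i\ell-5.8\omega_i\eta)^+=(\psi_iV-5.8\eta)^+\le\frac{\psi_i^2V^2}{23.2\,\eta}.
\]
Also $\tau_i\psi_i\le\frac58\lambda$ by \eqref{eq:five} and Lemma~\ref{le:share}(b), and $\lambda\omega_k\le\lambda(1-\lambda b_k)\le1/(4b_k)$. So \eqref{eq:Y} and Lemma~\ref{le:share}(d) give
\[
Y\le\frac{15}8\cdot\frac{\lambda\omega_kV^2}{23.2\,\eta}\le\frac{V^2}{49\,b_k\eta}.
\]
Combining this with \eqref{eq:xY} and $\xi_k\le(1+b_k)^2\eta$, we get
\[
\xi_k\le\frac{(1+b_k)^2}{7b_k}\,V .
\]
For $1.4\le b_k\le4$, the factor is at most $\min\{25/28,\,0.42b_k\}$. This proves \eqref{eq:out}.

\smallskip
\textit{Step 5: the user with the largest share.} Choose $i\in U$ with the largest $\psi_i$. Let $\mu=1$ if $A_i>0$, and $\mu=3\omega_i/\psi_i$ otherwise. We first show that
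\begin{equation}\label{eq:mu}
A_iz_i+\omega_i\ell\ge\mu\,\omega_i\ell .
\end{equation}
This is clear if $A_i>0$. Otherwise let $E=-A_i/\omega_i\in[0,\frac14-\omega_i]$. We must show that $Ez_i\le(1-4\omega_i)\ell/\psi_i$.
\begin{itemize}
\item If $i=1$, then \eqref{eq:top} and Lemma~\ref{le:user}(a) give $Ez_i/\ell\le E/(E+\frac34\omega_i)\le(1-4\omega_i)/\psi_i$.
\item If $i\ne1$, then $\psi_1\le\omega_i/\rho_i\le0.3$, so $A_1\ge0.7\cdot0.45>\psi_1$. By \eqref{eq:top}, $z_i\le z_1\le\ell$, which suffices.
\end{itemize}

For $j\ne i$, define $Q_j$ by
\[
\hat\psi_jQ_j=\pi_j\xi_j+\hat\theta_j\bigl(\rho_jz_j-(\gamma-1)\eta\bigr).
\]
Direct expansion gives
\[
\theta_i\bigl((\gamma-1)\eta-\rho_iz_i\bigr)=\sum_{j\ne i}\hat\theta_j\rho_jz_j-\lambda\nu_i\bigl((\gamma-1)\eta+\tau_iz_i\bigr).
\]
Insert this identity and $\psi_i\ell=\sum_j\pi_j\xi_j-\omega_i\ell$ into \eqref{eq:U}. Using $\lambda\nu_i\ge\sum_{j\ne i}\hat\theta_j$ and \eqref{eq:mu}, we obtain
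\[
\sum_{j\ne i}\hat\psi_jQ_j\ge\omega_i(5.8\eta+\mu\ell).
\]
Since $\sum_{j\ne i}\hat\psi_j\le\omega_i$, some $j\ne i$ has
\begin{equation}\label{eq:big}
Q_j\ge5.8\eta+\mu\ell .
\end{equation}

If $j\notin U$, then $Q_j\le\xi_j^+$ and $b_j\le\omega_i/\lambda\le5\omega_i/\psi_i$. So \eqref{eq:out} contradicts \eqref{eq:big}.

If $j\in U$, then $\psi_j\le\min\{\psi_i,\frac32\omega_i\}\le\frac35$, so Lemma~\ref{le:user}(c) applies. From \eqref{eq:U} and $(\gamma-1)\Theta_j\le\omega_j$,
\[
(A_j+\Theta_j\rho_j)z_j+\hat\psi_jQ_j\le\psi_j\ell .
\]
Since $\Theta_j\le c_j\psi_j$, we have $A_j+\Theta_j\rho_j\ge(r_j+\Theta_j)\beta_j$. Also $Q_j\le\beta_jz_j$. Therefore
\[
Q_j\le\frac{\psi_j}{\psi_j+r_j}\,\ell<\min\{1,\tfrac52\psi_j\}\,\ell\le\mu\ell .
\]
When $A_i\le0$, the last inequality uses $\psi_j\le\omega_i/\rho_i\le\frac65\omega_i$. This again contradicts \eqref{eq:big} and completes the proof for $m\ge2$.

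\smallskip
\textit{Step 6: $m=1$.} Here $\chi_j=0$, so $\beta_j\ge2$ and $\lambda\beta_j\le(1-\kappa_j)\beta_j=c_j+2$. Moreover $g_j\ge\frac45+\frac95(1/u_j-1)$. It follows that
\[
c_j\ge\tfrac7{15}+\tfrac95(1/u_j-1),\qquad \frac{b_j}{x_j}\le\frac{1-\tau_j}{4/5-\tau_j}\le\frac{10}7 .
\]
Let $i$ maximize $\beta_iz_i$, so that $i\in U$, and put $B=\sum_{j\ne i}b_j$. Since $\sum_{j\ne i}x_j\le1/u_i-1$, we have $B\le\frac{50}{63}(c_i-\frac7{15})$. Hence $B+\frac18\le0.8c_i-0.24$.

By the choice of $i$, $\ell\le(1-\lambda)\beta_iz_i$ and $z_j\le\beta_iz_i/2$ for all $j$. By Lemma~\ref{le:share}(a) and $\theta_i\nu_i\le\lambda/4$,
\[
\theta_i\bigl((\gamma-1)\eta-\rho_iz_i\bigr)\le\theta_i(\gamma-1)\sum_{j\ne i}\tau_jz_j\le\lambda\beta_iz_i/8 .
\]
So \eqref{eq:U} yields
\[
L_i+\omega_i\rho_i\le\lambda\beta_i(\omega_i+B+\tfrac18)\le(c_i+2)(\omega_i+0.8c_i-0.24).
\]
On the other hand, $L_i+\omega_i\rho_i-(c_i+2)\omega_i\ge\omega_i^2-0.4\omega_i+2c_i^2\ge2c_i^2-0.04$. Together these give $1.2c_i^2-1.36c_i+0.44\le0$, which has no real solution.
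\end{proof}

We use the following form of the Gale--Nikaido theorem \cite{GN,MR}. Let $f$ be a continuously differentiable map from a neighborhood of a closed rectangle in $\mathbb R^n$ to $\mathbb R^n$. Suppose that at every point of the rectangle and for every $h\ne0$, some $i$ has $h_i(Df\,h)_i>0$. Then for any distinct points $y,y'$ of the rectangle, some $i$ has $(y_i-y_i')(f_i(y)-f_i(y'))>0$.

\begin{theorem}\label{th:main}
Let $n\ge2$, $m\ge0$ and $a\in[0,1]$, and let Assumption~\ref{as} hold. If $W_i\ge5$ for all $i$, then every best response in $G_R(\mathbf W)$ is unique, and the game has exactly one pure equilibrium.
\end{theorem}

\begin{proof}
If $m=0$, the $\tau_i$ are constants and each user maximizes the strictly concave function $R_is_i$. Let $m\ge1$.

Applied to a change of $\sigma_i$ alone, Lemma~\ref{le:P} shows that $J_i$ is strictly increasing in $\sigma_i$. Hence $J_i-I_i$ is strictly decreasing in $R_i$. By Lemma~\ref{le:foc}, the best response is unique. It is continuous by the maximum theorem, so Brouwer's theorem gives an equilibrium.

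Suppose that $\mathbf R\ne\mathbf R'$ are equilibria, with corresponding vectors $\sigma\ne\sigma'$. Apply Lemma~\ref{le:P} and the Gale--Nikaido theorem. After exchanging the two equilibria if necessary, some $i$ has $\sigma_i>\sigma_i'$ and $J_i(\sigma)>J_i(\sigma')$. Then $R_i<R_i'$, so user $i$ is free to raise its rate at $\mathbf R$ and to lower it at $\mathbf R'$. Lemma~\ref{le:foc} gives
\[
J_i(\sigma)\le I_i(R_i)\le I_i(R_i')\le J_i(\sigma'),
\]
a contradiction.
\end{proof}

\subsection{Sharpness of the Threshold}

\begin{theorem}\label{th:sharp}
Let $a\in[0,1]$ and $W_i=4$ for all $i$. For every sufficiently large $n$, and every $m$ sufficiently large in terms of $n$, there are rate intervals and smooth, strictly convex error rates satisfying Assumption~\ref{as} for which $G_R(\mathbf W)$ has a continuum of equilibria. There are also such intervals and error rates for which it has no pure equilibrium.
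\end{theorem}

\begin{proof}
\textit{A reference state.} Take $q_2=2/5$ and $2q_k=1-4/m$ for $k\ne2$. Let $m\to\infty$ with $n$ fixed. For $k\ne2$ we have $\Phi^{(j)}/m^{j+1}\to\int_0^1t^je^{-4t}dt$. The common values of $\tau$, $g$ and $c$ for these users therefore tend to $0$, while
\[
\kappa\to\frac{1-5e^{-4}}{(1-e^{-4})^2}\approx0.9426,\qquad
\chi\to\frac{(1-e^{-4})(2-26e^{-4})}{(1-5e^{-4})^2}\approx1.8127 .
\]
By \eqref{eq:db}, the limit of $\beta$ exceeds $3$. The quantities of user $2$ have finite limits, with $\tau_2\to2/13$ and $c_2\to23/780$. In particular $\gamma$ stays bounded. The numbers $s_k^0=u_k/P_{-k}$ tend to $13/22$ for $k\ne2$ and to $3/5$ for $k=2$. So for large $m$ this is the stationary state of a profile $s^0\in(0,1)^n$.

Let $\pi=O(1/n)$ and $\beta$ now denote the common limits for $k\ne2$. Consider a unit variation of $\sigma_j$ alone, where $j\in\{1,2\}$. Then $\eta=\pi_j$, $cz_2\to0$, and $cz_k=\mathbf 1_{k=j}-\pi_j$ for $k\ne2$. Equations \eqref{eq:dpsi} and \eqref{eq:F} give the following limits:
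\[
\begin{array}{c|c|c}
 & \lim c\ell & \lim cF_1\\ \hline
j=1 & \pi\beta\bigl(1-(n-1)\pi\bigr)>0 & 2-\beta+O(1/n)\\
j=2 & -(n-1)\pi\beta\pi_2<0 & \pi_2\bigl(\beta-1+O(1/n)\bigr)
\end{array}
\]
In both cases $\lim cF_2=-\lim\psi_2c\ell$. Fix $n$ large and then $m$ large. In a neighborhood of $s^0$,
\begin{equation}\label{eq:signs}
\frac{\partial J_1}{\partial s_1}<0,\qquad \frac{\partial J_1}{\partial s_2}>0,\qquad \frac{\partial J_2}{\partial s_1}<0,\qquad \frac{\partial J_2}{\partial s_2}>0 .
\end{equation}

We can pin any user $k$ at $s_k^0$ by giving it the rate interval $[1,2]$ and the error rate $1-s_k^0+\varepsilon(R^2-4)$. Since $M_k$ is bounded near $s^0$, Lemma~\ref{le:foc} shows that $R_k=2$ is strictly dominant for small $\varepsilon>0$.

\textit{A continuum of equilibria.} We make one payoff constant, a device also used for congestion games in \cite{H}. Pin all users except user $1$. Then $T=R_1/S_1$ is a smooth function of $s_1$ alone, with $s_1T'/T=-(1+M_1)<0$. Thus $J_1=s_1-T/T'$ and $\partial J_1/\partial s_1=TT''/T'^2$. By \eqref{eq:signs}, $T$ is strictly concave on a small closed interval around $s_1^0$. Take its image under $T$ as the rate interval, and let $e_1=1-T^{-1}$. This error rate is strictly increasing and strictly convex, and $S_1\equiv1$. Every rate of user $1$ therefore gives an equilibrium.

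\textit{No equilibrium.} Pin all users except $1$ and $2$. For $i=1,2$, let $s_i=J_i(s^0)-R_i$, with the rate interval on which $|s_i-s_i^0|\le\varepsilon$. Then $I_i=J_i(s^0)$, and $\partial\log S_i/\partial s_i$ is a smooth positive multiple of $J_i(s^0)-J_i$. By \eqref{eq:signs}, every best response of user $1$ is an endpoint.

Suppose that an equilibrium has $s_1=s_1^0+\varepsilon$. By \eqref{eq:signs}, user $2$ responds with $s_2\ge s_2^0+C\varepsilon$. At the point $(s_1^0,s_2)$ we then have $\partial\log S_1/\partial s_1\le-C'\varepsilon$. Here $C,C'>0$ do not depend on $\varepsilon$. Taylor's formula gives
\[
\log S_1(s_1^0+\varepsilon,s_2)-\log S_1(s_1^0-\varepsilon,s_2)\le-2C'\varepsilon^2+O(\varepsilon^3)<0
\]
for small $\varepsilon$, so user $1$ prefers the other endpoint. The case $s_1=s_1^0-\varepsilon$ is symmetric. Hence there is no equilibrium. By compactness, this remains true under small uniform changes of the payoffs. Adding a small positive multiple of $R^2$ to $e_1$ and $e_2$ makes them strictly convex.
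\end{proof}

\section{Equilibrium Analysis of the Global Game}

We now let the users also choose their windows from $\{5,6,\dots\}$, under the Tit-For-Tat rule of \cite{CV}. When all windows equal $W$, let $\mathbf R^*(W)$ be the equilibrium given by Theorem~\ref{th:main}, and let $\widehat S_i(W)$ be the resulting throughput of user $i$.

A common window $W$ and a rate profile form a \emph{system equilibrium} if no user gains from either of the following deviations:
\begin{itemize}
\item choosing any rate and any window at least $W$, while the others keep their strategies;
\item lowering its window to $W'<W$, after which all users adopt $W'$ and play $\mathbf R^*(W')$.
\end{itemize}

\begin{lemma}\label{le:W}
For fixed rates and fixed windows of the other users, $S_i$ is strictly decreasing in $W_i$.
\end{lemma}

\begin{proof}
Raise $W_i$ and mark the new state by primes. Let $m\ge1$, and suppose $x_i'\ge x_i$. A larger window requires a larger $u_i$ to produce a given $x_i$. As $c_i>0$, we get $u_i'\rho_i'>u_i\rho_i$, so $P'>P$. By \eqref{eq:state}, $x_j'>x_j$ for all $j\ne i$, which forces $P'<P$, a contradiction. Thus $x_i'<x_i$.

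If $P'\le P$, then $x_j'\le x_j$ for all $j\ne i$, which forces $P'>P$. Thus $P'>P$, and $x_j'\ge x_j$ for $j\ne i$. These conclusions are immediate for $m=0$. The lemma follows because
\[
S_i=\frac{R_is_ix_i}{(1+x_i)\prod_{j\ne i}(1+x_j)-1+a}
\]
is strictly increasing in $x_i$ and decreasing in each other $x_j$.
\end{proof}

Following \cite{CV}, let $\widehat{\mathcal W}$ be the set of integers $W\ge5$ such that $\widehat S_i(W')\le\widehat S_i(W)$ for all $i$ and all $5\le W'\le W$. The next result is the counterpart of \cite[Theorem 7]{CV} for finitely many users.

\begin{theorem}\label{th:global}
Under Assumption~\ref{as}, and with windows restricted to $\{5,6,\dots\}$, the system equilibria are exactly the pairs $(W,\mathbf R^*(W))$ with $W\in\widehat{\mathcal W}$. If $a>0$, then $\widehat{\mathcal W}$ has a largest element $W^*$, and every user weakly prefers $(W^*,\mathbf R^*(W^*))$ to every other system equilibrium.
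\end{theorem}

\begin{proof}
By Lemma~\ref{le:W}, a profitable deviation of the first kind exists if and only if a change of rate alone is profitable. By Theorem~\ref{th:main}, there is none exactly when the rate profile is $\mathbf R^*(W)$. The absence of a profitable deviation of the second kind then means $W\in\widehat{\mathcal W}$.

Clearly $5\in\widehat{\mathcal W}$ and $\widehat S_i(5)>0$. If $a>0$, then $\widehat S_i(W)\le2R_{max,i}/(a(W-1))\to0$, so $\widehat{\mathcal W}$ is finite. The last claim follows from the definition of $\widehat{\mathcal W}$.
\end{proof}

\section{Conclusion}

In the decoupled back-off model with equal frame durations and convex increasing error rates, $5$ is the smallest integer lower bound on the contention windows that guarantees a unique pure equilibrium of the rate adaptation game in every finite network. The two-level analysis of \cite{CV} is therefore well defined for such windows without the non-atomic approximation. We have not addressed the convergence of best-response dynamics or the price of anarchy in the finite game.

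\end{document}
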